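\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\Large\bf Multi-level reflecting Brownian motion on the orthant and its cellwise product form stationary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
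\maketitle

\begin{abstract}
Semimartingale reflecting Brownian motions approximate heavily loaded queueing networks, and threshold controls make their coefficients discontinuous. Miyazawa found the stability condition and the stationary density on the half line when the drift and variance are step functions. We extend this theorem to the orthant of any dimension. The reflection matrix is constant and completely-$\mathcal S$, and the drift and the nonsingular covariance are constant on the cells of a finite rectangular grid. Three statements are shown to be equivalent: the stationary coordinates are conditionally independent given the cell; the stationary density is exponential on some open subset of the lowest cell; the data satisfy three algebraic conditions and a sign condition. Under the algebraic conditions, the sign condition is necessary and sufficient for a stationary distribution to exist, and this distribution is unique and explicit. We extend the formula to bounded, measurable and uniformly elliptic coefficients with the same structure. For such coefficients with station-wise dependence and an invertible reflection matrix, we also prove the product form criterion of Harrison and Williams.
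\end{abstract}

\noindent{\bf Keywords:} reflecting Brownian motion, multi level, oblique reflection, discontinuous coefficients, stationary distribution, product form, skew symmetry.

\noindent{\bf MSC Classification:} 60J60, 60J55, 60H20, 60K25

\section{Introduction}

We study a semimartingale reflecting Brownian motion, SRBM for short, on the orthant $\R_+^d$. Each coordinate axis is divided into finitely many intervals, called levels, and a product of levels is called a cell. The drift vector and covariance matrix are constant on each cell and may jump between cells. We call this process a $d$-dimensional multi-level SRBM. It is a natural model for a network whose speeds are switched when queue lengths cross thresholds.

The case $d=1$ is solved by Miyazawa \cite[Theorem 3.2 and Corollary 3.1]{M1}. A stationary distribution exists exactly when the drift on the highest level is negative, and its density is proportional to
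\begin{equation}\label{eq:1d}
 \frac1{\sigma^2(x)}\exp\Big(\int_0^x\frac{2b(y)}{\sigma^2(y)}\,dy\Big).
\end{equation}
Thus it is a mixture of truncated exponential or uniform densities with explicit weights. Formula \eqref{eq:1d} is extended to measurable coefficients in \cite{M2}, and the corresponding heavy traffic limits for a single queue are obtained in \cite{AM,KMS}. For networks, Miyazawa \cite{M3} derives a state-dependent reflecting diffusion on the orthant as a heavy traffic limit under Lipschitz type conditions.

For $d\ge2$, one cannot expect an elementary formula for all data, even when there is only one cell. In that case, Harrison and Williams \cite{HW1,HW2} showed that a product form is characterized by a skew symmetry condition; see also \cite{W87,DMW}. Piera, Mazumdar and Guillemin \cite{PMG1,PMG2} give product form conditions for reflecting jump diffusions with continuous coefficients, and Kang and Ramanan \cite{KR} characterize stationary distributions of reflecting diffusions whose submartingale problems are well posed. Piecewise exponential densities also arise from skew symmetry in the hybrid Atlas models of \cite{IPBKF}. To our knowledge, it has not been determined when the form found in \cite{M1} persists for an obliquely reflecting process whose covariance jumps.

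Our main result, Theorem~\ref{thr:main}, answers this question for every dimension and every constant completely-$\mathcal S$ reflection matrix. It lists all multi-level SRBMs whose stationary coordinates are conditionally independent given the cell, and gives their stability condition and stationary density, including the weights of the cells. Skew symmetry in every cell and matching exponents are not enough: the variances must also satisfy an identity wherever four cells meet. The theorem further shows that an exponential density on one open subset of the lowest cell forces the whole structure. For $d=1$ the algebraic conditions are void, and we recover the theorem of \cite{M1}. Theorems~\ref{thr:general} and~\ref{thr:station} then treat bounded and uniformly elliptic coefficients which need not be step functions.

Necessity is proved by inserting into the stationary equation test functions that isolate a vertex of a cell. For sufficiency, we write the generator in a non-symmetric divergence form. Describing oblique reflection by such a form is a known device (e.g., see \cite{TT}), and the plan of showing that a skew symmetric process avoids sets of codimension two goes back to Williams \cite{W87}. We carry it out for discontinuous coefficients using estimates of Kim and Krylov \cite{KK}.

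Section~\ref{sec:problem} sets up the model and states three lemmas. The theorems are stated and proved in Section~\ref{sec:stationary}, and the lemmas are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:concluding} discusses what is left open. The appendix states the results quoted from the literature.

\section{Problem and preliminary lemmas}\label{sec:problem}

Let $S=\R_+^d$ and $F_i=\{x\in S;\,x_i=0\}$. Write $e_i$ for the $i$-th unit vector and $x_{-i}$ for $x$ without its $i$-th entry. For $d=1$, $dx_{-1}$ is a unit mass. Throughout the paper, $R$ is a constant $d\times d$ completely-$\mathcal S$ matrix, that is, each principal submatrix of $R$ maps some positive vector to a positive vector. We scale its columns so that $R_{ii}=1$. Consider the stochastic integral equation
\begin{equation}\label{eq:SIE}
 Z(t)=Z(0)+\int_0^t\Gamma^{1/2}(Z(s))\,dW(s)+\int_0^tb(Z(s))\,ds+RY(t)\in S,\qquad t\ge0.
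\end{equation}
Here $W(\cdot)$ is a $d$-dimensional standard Brownian motion, and each $Y_i(\cdot)$ is continuous, adapted and nondecreasing, starts from $0$, and increases only when $Z(t)\in F_i$. A solution always means a weak solution. The next condition is a standing assumption.

\begin{condition}\label{cond:bound}
The vector $b(x)$ and the symmetric matrix $\Gamma(x)$ are Borel functions of $x\in S$. For some $\kappa\ge1$, $|b(x)|\le\kappa$ and $\kappa^{-1}I\le\Gamma(x)\le\kappa I$ for all $x\in S$.
\end{condition}

Our main model is specified as follows.

\begin{condition}\label{cond:multi}
For each $i$ there are an integer $k_i\ge1$ and thresholds $0=\ell_{i,0}<\ell_{i,1}<\dots<\ell_{i,k_i}=\infty$ such that $b$ and $\Gamma$ take constant values $b(m)$ and $\Gamma(m)$ on each cell
\[
 S_m=\prod_{i=1}^d[\ell_{i,m_i-1},\ell_{i,m_i}),\qquad m\in\cN\equiv\prod_{i=1}^d\{1,\dots,k_i\}.
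\]
\end{condition}

The lowest and highest cells have indices $\one=(1,\dots,1)$ and $k=(k_1,\dots,k_d)$. We identify a function on $\cN$ with a function on $S$ that is constant on cells.

\begin{definition}
A probability measure $\pi$ on $S$ is a \emph{stationary distribution} if some solution of \eqref{eq:SIE} has law $\pi$ at every time. Under Condition~\ref{cond:multi}, a solution is called a \emph{multi-level SRBM}, and $\pi$ has a \emph{cellwise product form} if $\pi(\,\cdot\,|S_m)$ is a product of $d$ one-dimensional distributions whenever $\pi(S_m)>0$.
\end{definition}

This definition presupposes neither uniqueness in law nor the Markov property. The first lemma collects standard facts in the form that we need.

\begin{lemma}\label{lem:exist}
(i) Let $T_r=\inf\{t\ge0;\,|Z(t)|\ge r\}$. There is $C=C(d,\kappa,R,r,t)$ such that every solution satisfies
\begin{equation}\label{eq:Krylov}
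 \E\int_0^{t\wedge T_r}f(Z(s))\,ds\le C\|f\|_{L^d(S)}\qquad\text{for all Borel }f\ge0.
\end{equation}
(ii) Let $(b^n,\Gamma^n)$ satisfy Condition~\ref{cond:bound} with a common $\kappa$ and converge a.e.\ to $(b,\Gamma)$. Then solutions for $(b^n,\Gamma^n)$ with a common initial law have a subsequence that converges in law to a solution for $(b,\Gamma)$.\\
(iii) A solution exists for every initial law.
\end{lemma}

Define the differential operators
\[
 L=\frac12\sum_{i,j}\Gamma_{ij}\partial_i\partial_j+\sum_ib_i\partial_i,\qquad D_i=\sum_jR_{ji}\partial_j .
\]
The second lemma gives the stationary equation, known as the basic adjoint relationship, and identifies its boundary measures. For constant coefficients, compare \cite{HW1,RW}.

\begin{lemma}\label{lem:BAR}
(i) A stationary distribution has a density $h$, and there are finite measures $\nu_i$ on $F_i$ such that
\begin{equation}\label{eq:BAR}
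 \int_S(Lf)h\,dx+\sum_i\int_{F_i}D_if\,d\nu_i=0
\end{equation}
for all $f\in C^2(\R^d)$ that are bounded together with their first two derivatives.\\
(ii) Let $U$ be relatively open in $S$. Suppose that a version of $h$ is locally bounded on $U$ and that, for each $i$, $\Gamma_{ii}h$ has a limit $q_i(x_{-i})$ as $x_i\downarrow0$ at almost every point of $F_i\cap U$. Then $\nu_i=\frac12q_i\,dx_{-i}$ on $F_i\cap U$ for each $i$.
\end{lemma}

We next introduce the structure behind our formulas.

\begin{condition}[Balance]\label{cond:balance}
There are a Lipschitz function $V$ and Borel functions $\tau,g_1,\dots,g_d$ on $S$, the latter bounded between two positive constants, such that $g_i$ does not depend on $x_i$ and, with $G=\diag(g_1,\dots,g_d)$,
\begin{equation}\label{eq:balance}
 \Gamma=\frac\tau2\,(RG+GR^\T),\qquad b=\frac\tau2\,RG\,\nabla V\qquad\text{a.e.}
\end{equation}
\end{condition}

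Assume this condition, and put $\mu(dx)=\tau^{-1}e^V dx$. Since $g_i$ is free of $x_i$,
\begin{equation}\label{eq:div}
 Lf=\frac\tau2\,e^{-V}\sum_i\partial_i\big(e^Vg_iD_if\big)\qquad\text{a.e.}
\end{equation}
Integrating the $i$-th term in $x_i$ gives
\begin{equation}\label{eq:Green}
 \int_SLf\,d\mu+\frac12\sum_i\int_{F_i}(D_if)\,e^Vg_i\,dx_{-i}=0,\qquad f\in C_c^\infty(\R^d).
\end{equation}
These two identities do not use the positive definiteness of $\Gamma$.

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mu)$. Let $H$ be the Hilbert space of all $u\in L^2(\mu)$ whose weak gradient in the interior of $S$ is in $L^2(\mu)$, and define
\[
 \cE(u,v)=\frac12\sum_i\int_Se^Vg_i\,D_iu\,\partial_iv\,dx,\qquad u,v\in H.
\]
This form is bounded on $H$, and $\cE(u,u)=\frac12\int\nabla u\cdot\Gamma\nabla u\,d\mu\ge\|\nabla u\|^2/(2\kappa)$. By the Lax--Milgram theorem, for $\lambda>0$, a bounded Borel function $c\ge0$ and $f\in L^2(\mu)$, there is a unique $u\in H$ such that
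\begin{equation}\label{eq:LM}
 \cE(u,v)+((\lambda+c)u,v)=(f,v),\qquad v\in H.
\end{equation}
If $f\le K(\lambda+c)$ for a constant $K\ge0$, the choice $v=(u-K)^+$ shows that $u\le K$. We refer to this as the maximum principle. For $c=0$ we write $u=U_\lambda f$. In particular, $\sup|\lambda U_\lambda f|\le\sup|f|$.

Call a function on $S$ \emph{regulated} if, at every $x\in S$, it has a limit along $S\cap(x+O)$ for each of the $2^d$ open coordinate orthants $O$ for which this set is nonempty. Continuous functions and cellwise constant functions are regulated.

\begin{lemma}\label{lem:resolvent}
Assume Condition~\ref{cond:balance} with regulated $g_1,\dots,g_d$, and let $f\in C_c(S)$.\\
(i) $U_\lambda f$ is continuous on $S$, and $\{\lambda U_\lambda f;\,0<\lambda\le1\}$ is equicontinuous on compact sets.\\
(ii) Every solution of \eqref{eq:SIE} satisfies
\begin{equation}\label{eq:resolvent}
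 \E\int_0^\infty e^{-\lambda t}f(Z(t))\,dt=\E\,U_\lambda f(Z(0)),\qquad\lambda>0.
\end{equation}
(iii) $Z(\cdot)$ is unique in law for each initial law, and is a strong Markov process.
\end{lemma}

\section{Stationary distribution of multi-level SRBM}\label{sec:stationary}

We begin with step function coefficients, for which the answer is complete, and then turn to general ones. Write $\Delta=\diag(\Gamma_{11},\dots,\Gamma_{dd})$.

\subsection{Stationary distribution for finitely many cells}

Assume Condition~\ref{cond:multi}, and consider the following conditions on the data.
\begin{itemize}
\item[(B1)] $2\Gamma(m)=R\Delta(m)+\Delta(m)R^\T$ for all $m\in\cN$.
\item[(B2)] There are real numbers $\beta_{i,n}$, $1\le n\le k_i$, such that
\[
 2b(m)=R\Delta(m)\,(\beta_{1,m_1},\dots,\beta_{d,m_d})^\T,\qquad m\in\cN.
\]
\item[(B3)] For $i\ne j$, the ratio $r_{ij}=\Gamma_{ii}/\Gamma_{jj}$ satisfies
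\[
 r_{ij}(m)\,r_{ij}(m+e_i+e_j)=r_{ij}(m+e_i)\,r_{ij}(m+e_j)
\]
whenever $m$ and $m+e_i+e_j$ belong to $\cN$.
\end{itemize}
Under (B1), $R$ is invertible, because $R^\T\xi=0$ implies $\xi\cdot\Gamma\xi=0$. Then (B2) says that $2(R^{-1}b)_i/\Gamma_{ii}$ depends only on the level of the $i$-th coordinate. Condition (B3) holds if and only if there is a positive function $\tau$ on $\cN$ such that
\begin{equation}\label{eq:tau}
 \tau(\one)=1,\qquad\frac{\tau(m+e_i)}{\tau(m)}=\frac{\Gamma_{ii}(m+e_i)}{\Gamma_{ii}(m)}\quad\text{for }m,\,m+e_i\in\cN.
\end{equation}
Indeed, (B3) says exactly that two successive steps of this recursion commute. Let $V_i$ be the continuous function on $\R_+$ with $V_i(0)=0$ and slope $\beta_{i,n}$ on $(\ell_{i,n-1},\ell_{i,n})$, and put $V(x)=\sum_iV_i(x_i)$.

\begin{theorem}\label{thr:main}
For a $d$-dimensional multi-level SRBM, the following are equivalent.
\begin{itemize}
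\item[(a)] There is a stationary distribution of cellwise product form.
\item[(b)] There is a stationary distribution whose density equals $ce^{\theta\cdot x}$ on a nonempty open subset of the lowest cell, for some $c>0$ and $\theta\in\R^d$.
\item[(c)] (B1)--(B3) hold, and every entry of $R^{-1}b(k)$ is negative.
\end{itemize}
Under (B1)--(B3), $Z(\cdot)$ is unique in law and strong Markov, and it has a stationary distribution if and only if $R^{-1}b(k)<0$. This distribution $\pi$ is unique, and its density is
\begin{equation}\label{eq:h}
 h(x)=\frac1{C\,\tau(m)}\prod_{i=1}^de^{V_i(x_i)},\qquad x\in S_m,\ m\in\cN.
\end{equation}
The weights of the cells and the normalizing constant are
\begin{equation}\label{eq:weights}
 \pi(S_m)=\frac1{C\,\tau(m)}\prod_{i=1}^d\xi_{i,m_i},\qquad C=\sum_{m\in\cN}\frac1{\tau(m)}\prod_{i=1}^d\xi_{i,m_i},
\end{equation}
where, with $\eta_{i,n}=e^{V_i(\ell_{i,n})}$ for $n<k_i$ and $\eta_{i,k_i}=0$,
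\[
 \xi_{i,n}=\begin{cases}(\eta_{i,n}-\eta_{i,n-1})/\beta_{i,n},&\beta_{i,n}\ne0,\\ \eta_{i,n-1}(\ell_{i,n}-\ell_{i,n-1}),&\beta_{i,n}=0.\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor:product}
A multi-level SRBM has a stationary distribution with independent coordinates if and only if (B1), (B2) and $R^{-1}b(k)<0$ hold and, for each $i$, the ratio $\Gamma_{ii}(m+e_i)/\Gamma_{ii}(m)$ depends on $m$ only through $m_i$.
\end{corollary}

\begin{proof}
Independence implies (a), and \eqref{eq:h} is a product density exactly when $\tau(m)$ has the form $\prod_i\tau_i(m_i)$. The condition on the ratios says that \eqref{eq:tau} has a solution of this form, and in particular it implies (B3).
\end{proof}

\begin{remark}
For $d=1$, (B1)--(B3) always hold and $\tau$ is proportional to $\sigma^2=\Gamma$. Then \eqref{eq:h} and \eqref{eq:weights} are Corollary 3.1 and Theorem 3.2 of \cite{M1}. For a single cell, the equivalence of (a) and (c) is the criterion of \cite{HW1}. Condition (B3) has content only if at least two coordinates have more than one level. It is analogous to the balance condition on service rates in Whittle networks \cite{Wh}.
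\end{remark}

\begin{remark}
Here are two examples with $d=2$.

(i) Let $a_i>0$ and $c_i$ be step functions of $x_i$ with $\max a_1<4\min a_2$, and take the tandem data
\[
 R=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad\Gamma=\begin{pmatrix}a_1&-a_1/2\\-a_1/2&a_2\end{pmatrix},\qquad b=\begin{pmatrix}c_1\\c_2-c_1\end{pmatrix}.
\]
A stationary distribution exists if and only if both $c_i$ are negative on their highest levels. It is the product of the densities \eqref{eq:1d} with $(b,\sigma^2)=(c_i,a_i)$.

(ii) Let $k=(2,2)$, $R=I$, $\Gamma_{12}=0$, $\Gamma_{22}=1$ and $b_i=-\Gamma_{ii}$, where $\Gamma_{11}=2$ on the lowest cell and $\Gamma_{11}=1$ elsewhere. The data of any one cell, used on the whole quadrant, give the same stationary density $4e^{-2x_1-2x_2}$. Yet (B3) fails, so neither (a) nor (b) holds.
\end{remark}

\subsection{Proof of Theorem~\ref{thr:main}}

There are four steps. The first proves the assertions under (B1)--(B3), and hence that (c) implies (a) and (b). The next two show that (a) implies (c), and the last that (b) implies (a).

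\subsubsection{1st step of the proof}\label{sec:step1}

Under (B1)--(B3), $g_i\equiv\Gamma_{ii}/\tau$ does not depend on $x_i$ by \eqref{eq:tau}. So Condition~\ref{cond:balance} holds with regulated $g_i$, and Lemma~\ref{lem:resolvent} applies. Until its last paragraph, this step uses nothing else.

Fix $f\in C_c(S)$ and let $u_\lambda=\lambda U_\lambda f$, so that
\begin{equation}\label{eq:ulambda}
 \cE(u_\lambda,v)=\lambda(f-u_\lambda,v),\qquad v\in H.
\end{equation}
The choice $v=u_\lambda$ gives $\|u_\lambda\|\le\|f\|$ and $\cE(u_\lambda,u_\lambda)\le\lambda\|f\|^2$. By Lemma~\ref{lem:resolvent}(i), every sequence $\lambda\downarrow0$ has a subsequence along which $u_\lambda$ converges locally uniformly. The limit is a constant $c$ because $\|\nabla u_\lambda\|\to0$. If $\mu(S)=\infty$, Fatou's lemma and $\|u_\lambda\|\le\|f\|$ give $c=0$. If $\mu(S)<\infty$, then $1\in H$, and \eqref{eq:ulambda} yields
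\begin{equation}\label{eq:inv}
 \int u_\lambda\,d\mu=\int f\,d\mu,\qquad\lambda>0,
\end{equation}
so $c=\int f\,d\mu/\mu(S)$.

If $\pi$ is a stationary distribution, then \eqref{eq:resolvent} gives $\int f\,d\pi=\int u_\lambda\,d\pi$, which tends to $c$ by bounded convergence. Since $f$ is arbitrary, we must have $\mu(S)<\infty$ and $\pi=\mu/\mu(S)$. Conversely, let $\mu(S)<\infty$ and take a solution with initial law $\pi=\mu/\mu(S)$. By \eqref{eq:resolvent} and \eqref{eq:inv}, the continuous function $t\mapsto\E f(Z(t))$ has Laplace transform $\lambda^{-1}\int f\,d\pi$. Hence it is constant, and $\pi$ is stationary.

In the multi-level case, $\mu(S)<\infty$ if and only if $\beta_{i,k_i}<0$ for all $i$, which means $R^{-1}b(k)<0$ by (B2). This proves \eqref{eq:h}, and integration over $S_m$ gives \eqref{eq:weights}.

\subsubsection{2nd step of the proof}

We first derive two one-dimensional equations, valid for any stationary density $h$ under Condition~\ref{cond:bound}. Fix $i$. For a function $\varphi$ of $x_{-i}$, define functions of $x_i>0$ by
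\begin{gather*}
 P_\varphi=\int\Gamma_{ii}\varphi\,h\,dx_{-i},\qquad B_\varphi=\int\Big(b_i\varphi+\sum_{j\ne i}\Gamma_{ij}\partial_j\varphi\Big)h\,dx_{-i},\\
 N_\varphi=\int(L\varphi)h\,dx_{-i}.
\end{gather*}
Use $f=\psi(x_i)\varphi(x_{-i})$ in \eqref{eq:BAR}. If $\psi\in C_c^\infty(0,\infty)$ and $\varphi\in C_c^\infty((0,\infty)^{d-1})$, the boundary terms vanish, and
\begin{equation}\label{eq:local}
 \big(\tfrac12P_\varphi'-B_\varphi\big)'=-N_\varphi
\end{equation}
in the sense of distributions on $(0,\infty)$. Since $B_\varphi$ and $N_\varphi$ are integrable, $J_\varphi\equiv\frac12P_\varphi'-B_\varphi$ and $P_\varphi$ have locally absolutely continuous versions. If instead $\varphi=1$ and $\psi'\in C_c^\infty(0,\infty)$, we get
\begin{equation}\label{eq:marginal}
 \tfrac12P_1'=B_1+\sum_{j\ne i}R_{ij}\nu_j^{(i)}\qquad\text{on }(0,\infty),
\end{equation}
where $\nu_j^{(i)}$ is the image of $\nu_j$ under $x\mapsto x_i$.

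Now assume (a). On $S_m$ write $h=w_m\prod_jp_{m,j}(x_j)$, where $w_m=\pi(S_m)$ and $p_{m,j}$ is a probability density on the corresponding level, chosen arbitrarily if $w_m=0$. Put $p_{m,-i}=\prod_{j\ne i}p_{m,j}$. A \emph{column} in direction $i$ is a union of all cells with a given $m_{-i}$.

Take a column of positive probability. Choose $\varphi\ge0$, smooth and compactly supported in the interior of its cross section, with $\int\varphi\,p_{m,-i}\,dx_{-i}>0$ for each of its finitely many cells. On the level $m_i$, the functions $P_\varphi$, $B_\varphi$ and $N_\varphi$ are constant multiples of $w_mp_{m,i}$, and the constant for $P_\varphi$ is positive. Hence \eqref{eq:local} becomes
\begin{equation}\label{eq:system}
 P_\varphi'=\alpha P_\varphi+2J_\varphi,\qquad J_\varphi'=\tilde\alpha P_\varphi,
\end{equation}
with $\alpha,\tilde\alpha$ constant on each level. Suppose that $P_\varphi(t)=0$ for some $t>0$. The right side of the first equation is then continuous at $t$, so $P_\varphi$ has derivative $2J_\varphi(t)$ there. Since $P_\varphi\ge0$, we get $J_\varphi(t)=0$. Gronwall's inequality gives $P_\varphi\equiv0$, a contradiction. Thus $P_\varphi>0$ on $(0,\infty)$, and all cells of the column have positive probability.

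Passing from column to column, we find that $w_m>0$ for all $m$. By \eqref{eq:system}, each $p_{m,i}$ has a version that is continuous on the closure of its level and positive except possibly at $0$. Let $m'=m+e_i$ and $\ell=\ell_{i,m_i}$. The continuity of $P_\varphi$ at $\ell$ for every $\varphi$ shows that
\begin{equation}\label{eq:match}
 \Gamma_{ii}(m)\,w_m\,p_{m,i}(\ell)\,p_{m,-i}=\Gamma_{ii}(m')\,w_{m'}\,p_{m',i}(\ell)\,p_{m',-i}\qquad\text{a.e.}
\end{equation}
Proportional probability densities are equal, so $p_{m,j}=p_{m',j}$ for $j\ne i$. Hence $p_{m,j}$ depends on $m$ only through $m_j$, and
\[
 h(x)=w(x)\prod_jp_j(x_j)
\]
with $w$ cellwise constant and each $p_j$ locally bounded and continuous at $0$.

Lemma~\ref{lem:BAR}(ii) now applies with $U=S$, and gives $\nu_j=\frac12\Gamma_{jj}h\,dx_{-j}$. Therefore $P_1$, $B_1$ and the densities of the $\nu_j^{(i)}$ in \eqref{eq:marginal} are constant multiples of $p_i$ on each level, the constant for $P_1$ being positive. So $p_i$ is a multiple of $e^{\beta_{i,n}x_i}$ on the $n$-th level, for some $\beta_{i,n}\in\R$. Define $V$ from these slopes. We have shown that $h=e^V/\tau$ for a positive cellwise constant function $\tau$, not necessarily normalized as in \eqref{eq:tau}. By \eqref{eq:match} and the continuity of $V$, the function $g_i\equiv\Gamma_{ii}/\tau$ does not depend on $x_i$. This proves (B3), and
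\begin{equation}\label{eq:nu}
 \nu_i=\tfrac12e^Vg_i\,dx_{-i}.
\end{equation}

\subsubsection{3rd step of the proof}

Let $\tilde\Gamma$ and $\tilde b$ be the right sides of \eqref{eq:balance} for the $\tau$, $G$ and $V$ just found, and let $\tilde L$ be the operator with these coefficients. Subtract \eqref{eq:Green} for $\tilde L$ from \eqref{eq:BAR}. The boundary terms cancel by \eqref{eq:nu}, and
\begin{equation}\label{eq:difference}
 \int_S\big((L-\tilde L)f\big)\,h\,dx=0,\qquad f\in C_c^\infty(\R^d).
\end{equation}
We will use the following identity, obtained by integrating in one variable at a time. For $z,\theta\in\R^n$ and $\chi\in C_c^\infty(\R^n)$,
\begin{equation}\label{eq:vertex}
 \int_{z+\R_+^n}e^{\theta\cdot(x-z)}\Big(\prod_{j=1}^n(-\partial_j-\theta_j)\Big)\chi(x)\,dx=\chi(z).
\end{equation}

On $S_m$, $L-\tilde L$ is an operator $A_m$ with constant coefficients. Suppose that some $A_m$ is nonzero, and choose such an $m$ that is minimal in the componentwise order. Let $z$ be the lowest vertex of $S_m$. Every other cell meeting a small neighborhood of $z$ has a smaller index, so it contributes nothing to \eqref{eq:difference}. For $\chi$ supported in this neighborhood, take $f=\prod_j(-\partial_j-\beta_{j,m_j})\chi$. Operators with constant coefficients commute, so \eqref{eq:difference} and \eqref{eq:vertex} give $A_m\chi(z)=0$. As $\chi$ is arbitrary, $A_m=0$, a contradiction.

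Hence $\Gamma=\tilde\Gamma$ and $b=\tilde b$. Since $\tau G=\Delta$, these are (B1) and (B2). The integrability of $h$ gives $\beta_{i,k_i}<0$ for all $i$. Thus (a) implies (c).

\subsubsection{4th step of the proof}

Assume (b). Let $L_m^*$ be the formal adjoint of the operator with the constant coefficients $b(m),\Gamma(m)$. By \eqref{eq:BAR}, $L_m^*h=0$ in the interior of $S_m$, so $h$ is real analytic there by (E1) of the appendix. In particular, $h=ce^{\theta\cdot x}$ on the whole lowest cell.

\medskip
\noindent\emph{Claim. Let $\vartheta\in\R$. If $(\partial_j-\vartheta)h=0$ in the interior of $S_m$, then the same is true in the interior of every $S_{m'}$ with $m'_j=m_j$.}

\medskip
It is enough to treat $m'=m\pm e_i$ with $i\ne j$. Let $\Omega$ be the open box formed by the two cells, and put $h_1=h1_{S_m}$ and $h_2=h1_{S_{m'}}$. By \eqref{eq:BAR}, $L_m^*h_1+L_{m'}^*h_2=0$ in $\Omega$. The common face of the cells is parallel to $e_j$, so $(\partial_j-\vartheta)h_1=0$ in all of $\Omega$. Hence the distribution $(\partial_j-\vartheta)h_2$ is annihilated by $L_{m'}^*$ in $\Omega$, and is analytic there. It vanishes in the interior of $S_m$, and so it vanishes in $\Omega$. This proves the claim.

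Fix $i$, and let $U$ be the column in direction $i$ that contains the lowest cell. It is relatively open in $S$, and the coefficients depend only on $x_i$ in $U$. By the claim,
\[
 h(x)=\phi(x_i)\,e^{\theta_{-i}\cdot x_{-i}},\qquad x\in U,
\]
for some function $\phi$. On each level, $L_m^*h=0$ is a second order linear differential equation for $\phi$ with constant coefficients. So $\phi$ is locally bounded and has a limit at $0$, and Lemma~\ref{lem:BAR}(ii) gives $\nu_j=\frac12\Gamma_{jj}h\,dx_{-j}$ on $F_j\cap U$ for every $j$.

Let $\chi\in C_c^\infty(\R^{d-1})$ equal $1$ near the origin and have small support, and put $\varphi=\prod_{j\ne i}(-\partial_j-\theta_j)\chi$. For $\eta\in C_c^\infty(\R^{d-1})$, let $I(\eta)$ be the integral of $\eta\,e^{\theta_{-i}\cdot x_{-i}}$ over $\R_+^{d-1}$, and $I_j(\eta)$ its integral over the face $x_j=0$. Then $I_j(\eta)=-I((\partial_j+\theta_j)\eta)$. By \eqref{eq:vertex},
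\[
 I(\varphi)=1,\qquad I_j(\varphi)=-\theta_j,
\]
and $I$ and $I_j$ vanish on all derivatives of $\varphi$ of positive order. Use $f=\psi(x_i)\varphi(x_{-i})$ in \eqref{eq:BAR}, where $\psi\in C_c^\infty(\R)$ is constant near $0$. The term on $F_i$ vanishes, and the others give
\[
 \int_0^\infty\Big(\frac12\Gamma_{ii}\psi''+b_i\psi'-\frac12\sum_{j\ne i}R_{ij}\Gamma_{jj}\theta_j\psi'\Big)\phi\,dx_i=0.
\]
On $(0,\infty)$, $\psi'$ is an arbitrary test function. Hence
\[
 (\Gamma_{ii}\phi)'=\Big(2b_i-\sum_{j\ne i}R_{ij}\Gamma_{jj}\theta_j\Big)\phi,
\]
and $\phi'=\beta_{i,n}\phi$ on the $n$-th level for some constant $\beta_{i,n}$. By the claim, $(\partial_i-\beta_{i,m_i})h=0$ in the interior of every cell $S_m$. This holds for all $i$, so $h$ is a multiple of an exponential function on each cell, and (a) follows. The proof of Theorem~\ref{thr:main} is complete.

\subsection{Stationary distribution for general coefficients}

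We now drop Condition~\ref{cond:multi} and keep Condition~\ref{cond:bound}. For $d=1$, Condition~\ref{cond:balance} then always holds, with $\tau=\Gamma$, $g_1=1$ and $V'=2b/\Gamma$. So the next theorem is a $d$-dimensional version of \eqref{eq:1d}.

\begin{theorem}\label{thr:general}
Assume Condition~\ref{cond:balance}, and let $C=\int_S\tau^{-1}e^Vdx$.\\
(i) If $C<\infty$, then $h=e^V/(C\tau)$ is the density of a stationary distribution.\\
(ii) If $g_1,\dots,g_d$ are regulated, then a stationary distribution exists if and only if $C<\infty$, and it is unique.
\end{theorem}

No continuity of $\tau$ or $\nabla V$ is needed in either part. A converse holds for coefficients of the kind that arises when each station reacts only to its own queue.

\begin{theorem}\label{thr:station}
Let $R$ be invertible. Suppose that $(R^{-1}b(x))_i=c_i(x_i)$ and $\Gamma_{ii}(x)=a_i(x_i)$ for all $i$, and that $\Gamma_{ij}(x)$ depends only on $(x_i,x_j)$ for $i\ne j$. Then a stationary distribution with independent coordinates exists if and only if
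\begin{equation}\label{eq:skew}
 2\Gamma_{ij}(x)=R_{ij}a_j(x_j)+R_{ji}a_i(x_i)\quad\text{a.e.},\qquad i\ne j,
\end{equation}
and each of the functions
\begin{equation}\label{eq:hi}
 \frac1{a_i(t)}\exp\Big(\int_0^t\frac{2c_i(s)}{a_i(s)}\,ds\Big),\qquad t\ge0,
\end{equation}
is integrable. Its $i$-th marginal density is then proportional to \eqref{eq:hi}.
\end{theorem}

For continuous coefficients, conditions of this type are studied in \cite{PMG1,PMG2}. The point of Theorem~\ref{thr:station} is that the coefficients are only measurable and no regularity of the stationary distribution is assumed.

\subsection{Proofs of Theorems~\ref{thr:general} and~\ref{thr:station}}

\begin{proof}[Proof of Theorem~\ref{thr:general}]
Section~\ref{sec:step1} proves (ii), and also (i) for regulated $g_i$. In general, let $G^n(x)=\int G(x+z/n)\rho(z)\,dz$, where $\rho$ is a smooth probability density with compact support in $(0,\infty)^d$. Then $g_i^n$ is continuous and free of $x_i$, and $G^n\to G$ a.e. Define $(b^n,\Gamma^n)$ by \eqref{eq:balance} with $G^n$ in place of $G$. Averaging preserves the upper and lower bounds on $RG+GR^\T$, so Condition~\ref{cond:bound} holds uniformly in $n$. Since $\tau$ and $V$ are unchanged, each $(b^n,\Gamma^n)$ has a solution with density $h$ at all times. The limit given by Lemma~\ref{lem:exist}(ii) has the same property.
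\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:station}]
Put $\tau=\prod_ia_i(x_i)$, $g_i=a_i/\tau$ and $V=\sum_i\int_0^{x_i}2c_i/a_i\,ds$. The second equation in \eqref{eq:balance} then holds, and the first is equivalent to \eqref{eq:skew}. So sufficiency follows from Theorem~\ref{thr:general}(i).

Conversely, let $h=\prod_ip_i(x_i)$ be a stationary density with marginals $p_i$. In \eqref{eq:marginal}, $P_1=a_ip_i$ and the right side is a finite signed measure. Hence $a_ip_i$ has a version of bounded variation, and Lemma~\ref{lem:BAR}(ii) gives $\nu_j=\bar\nu_j\prod_{l\ne j}p_l(x_l)\,dx_{-j}$. Here $\bar\nu_j=\nu_j(F_j)=\E Y_j(1)$ by \eqref{eq:defnu} below. Let $\bar c_j=\int c_jp_j\,dx_j$. The increment $Z(1)-Z(0)$ is integrable by (P2) of the appendix. Its mean is zero, as is seen by truncating the identically distributed $Z(1)$ and $Z(0)$. Thus \eqref{eq:SIE} gives $R(\bar c+\bar\nu)=0$, so $\bar c+\bar\nu=0$. Now \eqref{eq:marginal} reads
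\[
 \tfrac12(a_ip_i)'=\Big(c_i+\sum_{j\ne i}R_{ij}(\bar c_j+\bar\nu_j)\Big)p_i=c_ip_i .
\]
So $p_i$ is proportional to \eqref{eq:hi}, which is therefore integrable. Moreover, $h=e^V/(C\tau)$ and $\nu_i=e^Vg_i\,dx_{-i}/(2C)$.

As in \eqref{eq:difference}, subtracting \eqref{eq:Green} from \eqref{eq:BAR} now gives
\[
 \sum_{i<j}\int_SK_{ij}\,(\partial_i\partial_jf)\,h\,dx=0,\qquad K_{ij}\equiv2\Gamma_{ij}-R_{ij}a_j-R_{ji}a_i .
\]
By a cutoff, this extends to $f=\psi_1(x_i)\psi_2(x_j)$ with $\psi_1',\psi_2'\in C_c^\infty(0,\infty)$. Only the $(i,j)$ term remains, and $\iint K_{ij}\psi_1'\psi_2'\,p_ip_j\,dx_idx_j=0$. Since $p_ip_j>0$, we get $K_{ij}=0$ a.e.
\end{proof}

\section{Proofs of preliminary lemmas}\label{sec:lemmas}

The labels (P1)--(P3) and (E1)--(E5) refer to the appendix.

\subsection{Proof of Lemma~\ref{lem:exist}}

Call an $S$-valued process $Z(t)=Z(0)+\int_0^tb_s\,ds+M(t)+RY(t)$ \emph{admissible} if $Y$ is as in \eqref{eq:SIE}, $M$ is a continuous martingale with $M(0)=0$ and quadratic variation $\int_0^t\Gamma_s\,ds$, and the progressively measurable $b_s,\Gamma_s$ obey the bounds in Condition~\ref{cond:bound}. By (P2), $\E|Y(t)|\le C(d,\kappa,R,t)$.

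We prove \eqref{eq:Krylov} for admissible processes by Krylov's method \cite{Kr}. Let $f$ be smooth and positive on the closed ball $\bar B_{2r}$, and take $\psi$ from (E2). The arithmetic--geometric mean inequality gives $\tr(\Gamma_s\nabla^2\psi)\ge d\kappa^{-1}f$. By Ito's formula,
\[
 \frac d{2\kappa}\,\E\int_0^{t\wedge T_r}f(Z(s))\,ds\le2\sup_{B_r}|\psi|+\sup_{B_r}|\nabla\psi|\,\big(\kappa t+C\,\E|Y(t)|\big)\le C\|f\|_{L^d(B_{2r})}.
\]
The bound extends to continuous $f\ge0$ by uniform approximation, and to Borel $f\ge0$ by regularity of the occupation measure. This proves (i).

Next, let $Z^n$ be admissible with a common initial law. The processes $\int_0^\cdot b^n_s\,ds$ and $M^n$ are tight by Kolmogorov's criterion, so $(Z^n,Y^n,M^n)$ is tight by (P2). Suppose that
\begin{equation}\label{eq:consistent}
 \E\int_0^t\big(|b_s^n-b(Z^n(s))|+|\Gamma_s^n-\Gamma(Z^n(s))|\big)\,ds\to0,\qquad t\ge0.
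\end{equation}
We show that any limit point $(Z,Y,M)$ gives a solution. We may assume a.s.\ locally uniform convergence. The identities $\int_0^tZ_i\,dY_i=0$ pass to the limit. So does \eqref{eq:Krylov}, by Fatou's lemma for continuous $f$ and lower semicontinuity of $T_r$. For bounded Borel $f$, we then have $\int_0^tf(Z^n)\,ds\to\int_0^tf(Z)\,ds$ in $L^1$. To see this, approximate $f$ in $L^d(S\cap B_r)$ by uniformly bounded continuous functions, use \eqref{eq:Krylov}, and let $r\to\infty$ using tightness. With \eqref{eq:consistent}, this shows that $Z=Z(0)+\int_0^\cdot b(Z)\,ds+M+RY$. Since the $M^n(t)$ have uniformly bounded fourth moments, $M$ and $MM^\T-\int_0^\cdot\Gamma(Z)\,ds$ are martingales for the filtration generated by $(Z,Y)$. Thus \eqref{eq:SIE} holds with $W=\int_0^\cdot\Gamma^{-1/2}(Z)\,dM$.

In the setting of (ii), \eqref{eq:consistent} follows from \eqref{eq:Krylov} and tightness. For (iii), first let $b$ and $\Gamma$ be continuous. Fix a finite $1/n$-net of the set of values allowed by Condition~\ref{cond:bound}. Using (P1), let $Z^n$ evolve on $[j/n,(j+1)/n]$ as the SRBM whose constant data are a point of the net nearest to $(b,\Gamma)(Z^n(j/n))$. Then \eqref{eq:consistent} holds by tightness and continuity, so a solution exists. For Borel coefficients, mollify them and apply (ii).

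\subsection{Proof of Lemma~\ref{lem:BAR}}

Let $Z(\cdot)$ have law $\pi$ at all times. By \eqref{eq:Krylov}, $\pi$ charges no Lebesgue null set. The measures
\begin{equation}\label{eq:defnu}
 \nu_i(A)=\E\int_0^11(Z(s)\in A)\,dY_i(s)
\end{equation}
are finite by (P2), and Ito's formula gives \eqref{eq:BAR}. This proves (i).

For (ii), take $\psi\in C_c^\infty(\R)$ with $\psi'(0)=1$, and $\varphi\in C_c^\infty(\R^d)$ whose support meets $S$ only inside $U$. Put $f_\eps(x)=\eps\psi(x_i/\eps)\varphi(x)$, and let $\eps\downarrow0$. Then $D_jf_\eps\to R_{ij}\varphi1_{F_i}$ boundedly on $S$. Also, $Lf_\eps$ is the sum of $(2\eps)^{-1}\psi''(x_i/\eps)\Gamma_{ii}\varphi$ and of uniformly bounded terms that tend to $0$ off $F_i$. Substituting $x_i=\eps s$ and using $\int_0^\infty\psi''\,ds=-1$, we obtain from \eqref{eq:BAR}
\begin{equation}\label{eq:face}
 \sum_jR_{ij}\nu_j=\tfrac12q_i\,dx_{-i}\qquad\text{on }F_i\cap U.
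\end{equation}
For $K\subset\{1,\dots,d\}$ with $|K|\ge2$, let $U_K$ be the set of $x\in U$ whose zero entries are exactly those indexed by $K$. This set is null for $dx_{-i}$ if $i\in K$, and null for $\nu_j$ if $j\notin K$. So \eqref{eq:face} gives $\sum_{j\in K}R_{ij}\nu_j(U_K)=0$ for all $i\in K$. By (P3), there are $v_i>0$ with $\sum_{i\in K}v_iR_{ij}>0$ for all $j\in K$. Hence $\nu_j(U_K)=0$ for all $j$. Thus only the term $j=i$ remains in \eqref{eq:face}, which proves (ii).

\subsection{Proof of Lemma~\ref{lem:resolvent}}

In the first two steps, $u\in H$ and $\gamma\in L^2(\mu)$ are bounded functions such that
\begin{equation}\label{eq:weak}
 \cE(u,v)=(\gamma,v),\qquad v\in H.
\end{equation}

\subsubsection{1st step: continuity}

We have $\cE(u,v)=\int_S\nabla v\cdot A\nabla u\,dx$ with $A=\frac12e^VGR^\T$. Extend $u$ and $\gamma e^V/\tau$ to $\R^d$ evenly in each coordinate. For each diagonal matrix $\Lambda$ with entries $\pm1$, put $A(\Lambda x)=\Lambda A(x)\Lambda$ for $x$ in the interior of $S$. The extended $A$ is locally bounded and locally uniformly elliptic. Summing \eqref{eq:weak} over the $2^d$ orthants shows that
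\begin{equation}\label{eq:unfold}
 -\operatorname{div}(A\nabla u)=\gamma e^V/\tau\qquad\text{weakly in }\R^d.
\end{equation}
By (E3), $u$ is locally H\"older continuous, with bounds that depend on $u$ and $\gamma$ only through $\sup|u|+\sup|\gamma|$. Taking $u=\lambda U_\lambda f$ and $\gamma=\lambda(f-u)$ proves (i).

\subsubsection{2nd step: Ito's formula off a set of codimension two}

Fix exponents $2=q_0<\dots<q_N=d+1$ with $1/q_j-1/q_{j+1}<1/d$. The eigenvalues of $\frac12(RG+GR^\T)=\Gamma/\tau$ lie a.e.\ in a fixed compact subset of $(0,\infty)$. The same is true when $G$ is replaced by any of its limits along orthants, or by an average of these limits. Choose $\eps>0$ so small that changing such a matrix $G$ by at most $\eps$ preserves uniform ellipticity and is an allowed perturbation in (E4) for each of $q_0,\dots,q_N$.

For $z\in S$, choose an open cube $Q_z$ with center $z$ and side at most $1$, which meets $\{x_i=0\}$ only if $z_i=0$, and such that $G$ is within $\eps$ of its limit on each set $S\cap Q_z\cap(z+O)$. Select a locally finite family of these cubes that covers $S$. Let $\Sigma$ be the union, over this family and over $i\ne j$, of the sets
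\[
 \{x\in S\cap\bar Q_z;\ x_i=z_i,\ x_j=z_j\}.
\]
Then $\Sigma$ is closed and does not depend on $u$, and each bounded part of it lies in finitely many affine subspaces of codimension two. We prove that, near each $y\in S\setminus\Sigma$,
\begin{equation}\label{eq:strong}
 u\in W^{2,d+1},\qquad Lu=-\gamma\ \text{ a.e.},\qquad D_iu=0\ \text{ on }F_i\text{ for all }i.
\end{equation}

The point $y$ lies in a selected cube $Q_z$, and there is an index $l$ such that $y_j\ne z_j$ for all $j\ne l$. In particular, $y_j>0$ for $j\ne l$. Let $\Omega=\{x_l>0\}$ if $y_l=0$, and $\Omega=\R^d$ otherwise. Take a small closed cube $Q$ centered at $y$, and let $\hat G$ be the composition of $G$ with the nearest point projection onto $Q$, restricted to $\Omega$. The projection acts on each coordinate separately, so $\hat g_i$ is free of $x_i$. Moreover, $\hat G$ is a.e.\ within $\eps$ of a function $G^0$ that depends only on the sign of $x_l-y_l$ and whose values are limits of $G$.

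Suppose that $\nabla u\in L^q$ near $y$, where $q$ is one of the $q_j$. Let $T$ be the identity matrix with its $l$-th column replaced by that of $R$. Let $\chi(x)=\chi_0(T^{-1}(x-y))$, where $\chi_0$ is a smooth radial cutoff of small support that equals $1$ near $0$. Then $D_l\chi=0$ on $\{x_l=y_l\}$. Replacing $v$ by $2e^{-V}v$ in \eqref{eq:weak}, we get, for $v$ of bounded support,
\begin{equation}\label{eq:noV}
 \sum_i\int g_iD_iu\,\partial_iv\,dx=\int\Big(\frac{2\gamma}\tau+\sum_ig_i\,\partial_iV\,D_iu\Big)v\,dx .
\end{equation}
For $w=\chi u$ we have
\[
 D_iw\,\partial_iv=D_iu\,\partial_i(\chi v)-v\,D_iu\,\partial_i\chi+u\,D_i\chi\,\partial_iv .
\]
Multiply by $g_i$, integrate, and sum over $i$. Apply \eqref{eq:noV} to the first term, and integrate the last term by parts in $x_i$. No derivative falls on $g_i$, and there is no boundary term because $D_l\chi=0$ on $\partial\Omega$. The result is
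\begin{equation}\label{eq:model}
 \sum_i\int_\Omega\hat g_iD_iw\,\partial_iv\,dx+\int_\Omega wv\,dx=\int_\Omega\phi v\,dx,\qquad v\in W^{1,2}(\Omega),
\end{equation}
where $|\phi|\le C(1+|\nabla u|)$ and $\phi$ vanishes off the support of $\chi$. So $\phi\in L^2\cap L^q$.

Mollify $\hat G$ to $\hat G^n$ as in the proof of Theorem~\ref{thr:general}, and take $\phi^n\in C_c^\infty(\Omega)$ converging to $\phi$ in $L^2\cap L^q$. Let $w^n$ solve \eqref{eq:model} with these data. By (E5), and since $\hat g_i^n$ is free of $x_i$, we have $w^n\in W^{2,q}(\Omega)$ and
\[
 w^n-\sum_i\hat g_i^n\,\partial_iD_iw^n=\phi^n\ \text{ in }\Omega,\qquad D_lw^n=0\ \text{ on }\partial\Omega .
\]
The matrix $\hat G^n$ is within $\eps$ of the mollification of $G^0$, which depends only on $x_l$. So $w^n$ is bounded in $W^{2,q}(\Omega)$ by (E4). It is also bounded in $W^{1,2}(\Omega)$ by coercivity. Any weak limit solves \eqref{eq:model}, and hence equals $w$. Thus $w\in W^{2,q}(\Omega)$ and $D_lw=0$ on $\partial\Omega$. Starting from $q_0=2$ and using the Sobolev embedding at each stage, we reach $q_N=d+1$. Together with \eqref{eq:noV}, this proves \eqref{eq:strong}.

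Let $Z(\cdot)$ be any solution, and $\zeta=\inf\{t\ge0;\,Z(t)\in\Sigma\}$. Near a compact subset of $S\setminus\Sigma$, $u$ is a limit of smooth functions in $W^{2,d+1}$, and hence in $C^1$ up to the boundary. By \eqref{eq:Krylov}, Ito's formula therefore holds for $e^{-\lambda t}u(Z(t))$ until $Z(\cdot)$ leaves that subset. The $dY$ terms vanish by \eqref{eq:strong}. Exhausting $S\setminus\Sigma$, and using that $u$ is bounded and continuous on $S$, we obtain
\begin{equation}\label{eq:Dynkin}
 \E u(Z(0))=\E\big[e^{-\lambda\zeta}u(Z(\zeta));\,\zeta<\infty\big]+\E\int_0^\zeta e^{-\lambda t}(\lambda u+\gamma)(Z(t))\,dt,\qquad\lambda>0.
\end{equation}

\subsubsection{3rd step: the set $\Sigma$ is not hit}

Suppose that $Z(0)$ has a density. We show that $\zeta=\infty$ a.s. Fix $r$, and let $K=\Sigma\cap\bar B_r$. For every $\delta>0$, there is $\varphi\in H$ with $\|\varphi\|_H\le\delta$ that equals $1$ on a bounded relatively open set $U\supset K$. Indeed, let $\varrho(x)$ be the distance from $x$ to a finite union of subspaces of codimension two containing $K$. A fixed cutoff times
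\[
 \min\Big\{1,\frac{\log^+(s/\varrho(x))}{\log(1/s)}\Big\}
\]
has squared $H$-norm $O(1/\log(1/s))$ as $s\downarrow0$.

Let $u$ solve \eqref{eq:LM} with $\lambda=1$ and $c=f=n1_U$. Then $0\le u\le1$ by the maximum principle, and \eqref{eq:weak} holds with $\gamma=n1_U(1-u)-u$. The choice $v=u-\varphi$ gives
\[
 \cE(u,u)+\|u\|^2+n\int_U(1-u)^2\,d\mu=\cE(u,\varphi)+(u,\varphi).
\]
Hence $\|u\|_H\le C\delta$ and $\int_U(1-u)^2d\mu\le C\delta^2/n$, with $C$ independent of $n$ and $\delta$. Since $-\gamma\le1$, \eqref{eq:unfold} shows that $-\operatorname{div}(A\nabla(1-u))\le e^V/\tau$. Let $\rho\le1$ be so small that $S\cap B_{2\rho}(x)\subset U$ for all $x\in K$. Then (E3) yields
\[
 \sup_K(1-u)\le C'\big(\rho^{-d/2}\delta n^{-1/2}+\rho^2\big),
\]
with $C'$ independent of $\rho$ and $n$. Choosing $\rho$ small and then $n$ large, we get $u\ge1/2$ on $K$. As $u+\gamma\ge0$, \eqref{eq:Dynkin} gives
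\[
 \E\big[e^{-\zeta};\,\zeta<\infty,\ Z(\zeta)\in K\big]\le2\,\E u(Z(0)).
\]
The right side tends to $0$ with $\delta$, because $0\le u\le1$, $\|u\|\le C\delta$, and the law of $Z(0)$ is absolutely continuous with respect to $\mu$. Since $r$ is arbitrary, $\zeta=\infty$ a.s.

\subsubsection{4th step: arbitrary initial laws}

If $Z(0)$ has a density, \eqref{eq:resolvent} follows from \eqref{eq:Dynkin} with $u=U_\lambda f$ and $\gamma=f-\lambda u$. For an arbitrary solution, let $\sigma$ be independent of it and uniform on $[0,\delta]$. Then $Z(\sigma+\cdot)$ is a solution, and $Z(\sigma)$ has a density by \eqref{eq:Krylov}. Apply \eqref{eq:resolvent} to this solution and let $\delta\downarrow0$. The continuity of $f$, $U_\lambda f$ and the paths gives (ii).

By (ii) and Laplace inversion, $P_tf(x)\equiv\E f(Z(t))$ is the same for all solutions starting from $x$, and is Borel in $x$. If $T$ is a bounded stopping time and $F\in\mathcal F_T$ has positive probability, then $Z(T+\cdot)$ is a solution under $\PP(\,\cdot\,|F)$. Applying (ii) to it and inverting gives $\E[f(Z(T+t))|\mathcal F_T]=P_tf(Z(T))$. This is the strong Markov property, and it determines the finite dimensional distributions. Hence (iii) holds.

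\section{Concluding remarks}\label{sec:concluding}

\subsection{Queueing networks}

Theorem~\ref{thr:main} offers \eqref{eq:h} as a candidate approximation for a threshold-controlled network whose heavy traffic data satisfy (B1)--(B3). We have not proved that the scaled stationary queue lengths of such a network converge. For a single station, see \cite{KMS}.

\subsection{Weaker conditions}

If one of (B1)--(B3) fails, Theorem~\ref{thr:main} excludes a cellwise product form, but it does not decide stability. For $g_i$ that are measurable but not regulated, Theorem~\ref{thr:general}(i) produces a stationary distribution, and we do not know whether it is the only one. Finally, in dimension one, \cite{M2} allows unbounded coefficients under local integrability and recurrence conditions. We have not tried to weaken Condition~\ref{cond:bound} in this way for $d\ge2$, nor to let $R$ depend on the state.

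\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Completely-$\mathcal S$ reflection}

Let $R$ be completely-$\mathcal S$.
\begin{itemize}
\item[(P1)] For a constant drift and a constant nonsingular covariance, \eqref{eq:SIE} has a solution from every $x\in S$. The law of $(Z,Y)$ is unique and measurable in $x$ \cite{TW}.
\item[(P2)] Let $z=x+Ry$ be $S$-valued, where $x,y$ are continuous paths, $y(0)=0$, and $y_i$ is nondecreasing and increases only when $z_i=0$. On every time interval, the oscillations of $y$ and $z$ are at most $C(R)$ times that of $x$ \cite[Theorem 5.1]{W98}.
\item[(P3)] $R^\T$ is completely-$\mathcal S$ \cite{RW}.
\end{itemize}

\subsection{Elliptic equations}

\begin{itemize}
\item[(E1)] A distribution annihilated on an open set by an elliptic operator with constant coefficients is real analytic there \cite{Ho}.
\item[(E2)] If $f$ is smooth and positive on $\bar B_{2r}$, there is a smooth convex $\psi$ with $\det\nabla^2\psi=f^d$ in $B_{2r}$ and $\psi=0$ on $\partial B_{2r}$ \cite{CNS}. By Aleksandrov's estimate \cite[Lemma 9.2]{GT} and convexity, $|\psi|+|\nabla\psi|\le C(d,r)\|f\|_{L^d(B_{2r})}$ on $B_r$.
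\item[(E3)] Let $A$ be measurable, bounded and uniformly elliptic on a ball $B_{4\rho}$, not necessarily symmetric, and let $u\in W^{1,2}(B_{4\rho})$. If $-\operatorname{div}(A\nabla u)=F$, then a H\"older norm of $u$ on $B_\rho$ is at most $C(\sup|u|+\sup|F|)$. If $-\operatorname{div}(A\nabla u)\le M$ for a constant $M\ge0$, then
\[
 \sup_{B_\rho}u\le C\big(\rho^{-d/2}\|u^+\|_{L^2(B_{2\rho})}+M\rho^2\big).
\]
The constants and the H\"older exponent depend only on $d$ and the bounds on $A$, and in the first assertion also on $\rho$ \cite[Theorems 8.24 and 8.17]{GT}.
\item[(E4)] Let $2\le q<\infty$, and let $\Omega$ be $\R^d$ or $\{x_l>0\}$. Let $a^0$ be a symmetric matrix, measurable in $x_l$ and free of the other variables, with eigenvalues in $[\delta,\delta^{-1}]$. There are $\eps_0,C>0$, depending only on $d,q,\delta,R$, such that, for measurable $a$ with $|a-a^0|\le\eps_0$,
\[
 \|w\|_{W^{2,q}(\Omega)}\le C\|w-\tr(a\nabla^2w)\|_{L^q(\Omega)}
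\]
for all $w\in W^{2,q}(\Omega)$ with $D_lw=0$ on $\partial\Omega$. For $a=a^0$, this follows by a dilation from \cite[Theorems 2.4, 2.5 and 2.9]{KK}. The term with $a-a^0$ is then absorbed into the left side.
\item[(E5)] Let $\Omega$ be as in (E4), and let $A$ be uniformly elliptic and smooth on $\bar\Omega$, with $A$ and all its derivatives bounded. For $\phi\in C_c^\infty(\Omega)$, the solution $w\in W^{1,2}(\Omega)$ of
\[
 \int_\Omega(\nabla v\cdot A\nabla w+vw)\,dx=\int_\Omega v\phi\,dx,\qquad v\in W^{1,2}(\Omega),
\]
belongs to $W^{n,2}(\Omega)$ for every $n$, and $(A\nabla w)_l=0$ on $\partial\Omega$. This is the classical regularity obtained by difference quotients (e.g., see \cite[Chapter 7]{Fo}).
\end{itemize}

\end{document}
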